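# Noise-Free Energy Blow-Up and a Sharp Damping Threshold for SPRING

Claude

*Autonomous unpublished manuscript*

**Abstract.** SPRING is a momentum variant of stochastic reconfiguration (SR) that can become unstable as its momentum parameter $\mu$ approaches one. Wang and Liu proved full-batch convergence for $\mu<1$ and small steps. At $\mu=1$ they exhibited a parameter drift, which needs a nonzero initial momentum and leaves the wavefunction unchanged. We show that the energy itself can diverge, with zero initial momentum and no sampling noise. The example is a fixed smooth two-parameter wavefunction for the harmonic oscillator, with Lipschitz gradient and bounded SR matrix, whose ground-state parameters form a circle. Take $\mu=1$, regularization $\lambda<25/72$, and any initial point outside the circle and off its symmetry axis. For every sufficiently small constant step-size $\eta$, the energy error falls to $O(\eta^2)$, stays there for order $\eta^{-2}$ iterations, and then grows exponentially. On this example the adaptive method PRIME-SR selects $\mu=1$. With its norm constraint and sufficiently large i.i.d. batches, it reaches an energy error of order $1/\eta$ with high probability. We also determine, apart from the equality case, how far the full-batch convergence theorem extends for a $C_g$-Lipschitz gradient. The threshold is $\eta=4\lambda(1-\mu)/C_g$ for constant steps, and $\eta_0/\beta=2\lambda/C_g$ for $\mu=1$ and $\eta_k=\eta_0/(1+\beta k)$.

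## 1 Introduction

The ground-state energy of a quantum system with Hamiltonian $\mathscr H$ is the infimum of the Rayleigh quotient,
$$E_{\rm GS}=\inf_{\psi\ne0}\frac{\langle\psi|\mathscr H|\psi\rangle}{\langle\psi|\psi\rangle}.$$
Variational Monte Carlo (VMC) minimizes this quotient over a family $\psi_\theta$, which is now often a neural network [4]. A standard optimizer is stochastic reconfiguration (SR) [3], whose minimum-norm form scales to large networks [5]. SPRING [2] improves on that form by reusing the previous update direction with a weight $\mu$. Values of $\mu$ near one are often the most effective, but the authors of [2] found $\mu=1$ to be unstable.

Wang and Liu [1] studied this behavior. They proved that full-batch SPRING satisfies $\sum_k\eta_k\|g(\theta_k)\|^2<\infty$ when $\mu<1$ and $\eta_0\le2\lambda(1-\mu)/C_g$. Here $g$ is the energy gradient, $C_g$ is its Lipschitz constant, and $\lambda$ is the regularization. For $\mu=1$ they constructed wavefunctions whose parameters drift along a fixed kernel of the SR matrix. That drift does not affect the wavefunction, and it disappears under the standard initialization with zero momentum. This leaves two questions. Can SPRING fail to minimize the energy without sampling noise, however small the step-size? How much can the step-size restriction be relaxed?

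Among related results, Goldshlager, Hu and Lin [6] connect SPRING to accelerated sketch-and-project methods. Zhang et al. [8] give a critical step-size for SR without momentum. Jin [7] proves that finite-batch SR can raise the energy when the samples miss rare configurations. The failure studied here occurs with exact expectations and arbitrarily small steps.

Some of our ideas have precedents elsewhere. Prescribing a cyclic or rotating trajectory and then fitting a problem to it is a known way to refute convergence of the heavy-ball method [9, 10, 11]. We use this idea in Theorem 3.1(2), where we fit the SR matrix. Without regularization, SPRING has the form of a redundancy-resolution law in robotics [12], and continuous-time laws of that kind can diverge [13]. In our main example the continuous-time limit converges to the ground state, and the discretization causes the divergence. The proof uses correctors from classical averaging theory [14].

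**Contributions.** All results concern zero initial momentum and nonincreasing step-sizes.

1. **A sharp threshold.** Under the assumptions of [1] on the problem, one quantity $D_k$ combines momentum decay and step-size decay. The full-batch guarantee holds if $\liminf D_k>C_g/(2\lambda)$. It fails for a schedule-dependent wavefunction if $\limsup D_k<C_g/(2\lambda)$ (Theorem 3.1).

2. **Energy blow-up for one explicit wavefunction.** Let $\mu=1$ and $\lambda<25/72$. From an explicit open set of initial points and with any small enough constant step $\eta$, full-batch SPRING approaches the ground state and leaves it after $\Theta(\eta^{-2})$ iterations. The energy then grows exponentially. From distant initial points, blow-up also occurs with slowly decaying steps, or when $1-\mu$ is a small multiple of $\eta$ (Theorem 3.2).

3. **A counterexample for PRIME-SR.** On the same problem, with small constant steps and large i.i.d. batches, the adaptive rule and norm constraint of [1] allow an energy error of order $1/\eta$ (Corollary 4.1).

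**Organization.** Section 2 recalls the setting. Section 3 states the full-batch results, and Section 4 treats PRIME-SR. Section 5 concludes. The proofs are in the appendices.

**Notations.** Norms are Euclidean or spectral. We write $\Delta a_k=a_{k+1}-a_k$, and $x\wedge y=x_1y_2-x_2y_1$ for planar vectors. The average of a $2\pi$-periodic function is $\langle\cdot\rangle$. Positive constants $c,C$ may change from line to line.

## 2 Background and Preliminaries

### 2.1 Variational Monte Carlo

For a real wavefunction $\psi_\theta$, let $\pi_\theta\propto\psi_\theta^2$ and $E_{\rm loc}=\mathscr H\psi_\theta/\psi_\theta$. The energy, its gradient and the SR matrix are
$$L(\theta)=\mathbb E_{\pi_\theta}[E_{\rm loc}],\qquad g(\theta)=2\,\mathrm{Cov}_{\pi_\theta}(\nabla_\theta\log|\psi_\theta|,E_{\rm loc}),\qquad S(\theta)=\mathrm{Cov}_{\pi_\theta}(\nabla_\theta\log|\psi_\theta|).$$

### 2.2 SPRING

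Given $\lambda>0$, $\mu\in[0,1]$ and a positive nonincreasing schedule $\eta_k$, full-batch SPRING is
$$\theta_{k+1}=\theta_k+\eta_kv_k,\qquad(\lambda I+S(\theta_k))v_k=\lambda\mu v_{k-1}-\tfrac12g(\theta_k),\qquad v_{-1}=0.\tag{2.1}$$
The sampled method replaces the covariances by sample covariances of a batch of size $N_s$. Put
$$\mathcal E_k=L(\theta_k)-E_{\rm GS},\qquad t_k=\sum_{j<k}\eta_j,\qquad D_k=\frac{2(1-\mu)}{\eta_k}+\mu\,\frac{\eta_k-\eta_{k+1}}{\eta_k^2}.$$
We call $D_k$ the *damping*. Since $D_k\eta_k=(1-\mu)+(1-\mu\eta_{k+1}/\eta_k)$,
$$1-\mu\le D_k\eta_k,\qquad1-\eta_{k+1}/\eta_k\le D_k\eta_k.\tag{2.2}$$
If $D_k$ is bounded, then $t_k\to\infty$. Otherwise $\prod_k\eta_{k+1}/\eta_k$ would be positive although $\eta_k\to0$.

### 2.3 Gaussian wavefunctions

Our examples use a harmonic oscillator on $\mathbb R^N$ and a Gaussian with a smooth center $m(\theta)\in\mathbb R^N$:
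$$\mathscr H=\frac J2\sum_{i=1}^N(-\partial_{x_i}^2+x_i^2),\qquad\psi_\theta(x)=e^{-\|x-m(\theta)\|^2/2},\qquad J>0.\tag{2.3}$$
Here $\pi_\theta=\mathcal N(m,I/2)$. With $\partial m$ denoting the Jacobian,
$$E_{\rm loc}=J\big(\tfrac N2+m^\top x-\tfrac12\|m\|^2\big),\qquad\nabla_\theta\log\psi_\theta=\partial m^\top(x-m).$$
Consequently
$$L-E_{\rm GS}=\tfrac J2\|m\|^2,\qquad S=\tfrac12\,\partial m^\top\partial m.\tag{2.4}$$

## 3 Theoretical Analysis of SPRING

### 3.1 The threshold for convergence

**Assumption 3.1.**

1. The gradient $g$ is $C_g$-Lipschitz, and $\sup_\theta\|S(\theta)\|<\infty$.
2. The fourth moments of $E_{\rm loc}$ and $\|\nabla_\theta\log|\psi_\theta|\|$ under $\pi_\theta$ are bounded uniformly in $\theta$.

Together these are the conditions that [1, Theorem 3.1] imposes on the problem.

**Theorem 3.1.** *Fix $\lambda,C_g>0$, $\mu\in[0,1]$ and a nonincreasing schedule, and consider (2.1).*

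1. *If $\liminf_kD_k>C_g/(2\lambda)$, then $\sum_k\eta_k\|g(\theta_k)\|^2<\infty$ for every problem satisfying Assumption 3.1(1) and every $\theta_0$.*
2. *If $\limsup_kD_k<C_g/(2\lambda)$, then there are a smooth three-parameter problem satisfying all of Assumption 3.1 and an initial point such that $\mathcal E_k=C_g/2$ and $\|g(\theta_k)\|=C_g$ for all large $k$. In particular, $\sum_k\eta_k\|g(\theta_k)\|^2=\infty$.*

*Proof.* See Appendix A. ∎

Part (1) uses the Lyapunov function of [1] and retains the contribution of step-size decay. In part (2), the wavefunction and its moment bounds depend on $\lambda,C_g,\mu$ and the schedule. Evaluating $D_k$ for common schedules gives the following thresholds.

| Momentum and schedule | Guarantee holds | Guarantee fails |
|---|---|---|
| $\mu<1$, $\eta_k\equiv\eta$ | $\eta<4\lambda(1-\mu)/C_g$ | $\eta>4\lambda(1-\mu)/C_g$ |
| $\mu=1$, $\eta_k=\eta_0/(1+\beta k)$ | $\eta_0/\beta<2\lambda/C_g$ | $\eta_0/\beta>2\lambda/C_g$ |
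| $\mu=1$, $\eta_k=\eta_0(1+\beta k)^{-p}$, $0\le p<1$ | never | always |

Thus the constant-step bound of [1] can be enlarged by a factor of two and no more. Unit momentum admits the same guarantee for some non-summable schedules.

### 3.2 Energy blow-up for a fixed wavefunction

We next show that the failure does not require a wavefunction tailored to the schedule. For $\theta=(\theta^{(1)},\theta^{(2)})\in\mathbb R^2$, define
$$R(\theta)=\tfrac5{16}\Big(\sqrt{25(\theta^{(1)})^2+16(\theta^{(2)})^2}-3\theta^{(1)}\Big).$$
Its level set at height $R$ is the circle with radius $R$ and center $(3R/5,0)$. Fix any smooth $u:\mathbb R^2\to\mathbb R$ that equals $R-1$ wherever $R\ge1/2$, and let
$$\mathscr H=\tfrac12(-\partial_x^2+x^2),\qquad\psi_\theta(x)=e^{-(x-u(\theta))^2/2}.\tag{3.1}$$
The energy error is $u^2/2$, so every point of the circle $R=1$ represents the exact ground state. Since $R$ is homogeneous of degree one, both $\nabla u$ and $u\nabla^2u$ are bounded. Hence Assumption 3.1(1) holds.

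**Theorem 3.2.** *Let $0<\lambda<25/72$, and apply (2.1) to (3.1).*

1. *Let $\mu=1$, $R(\theta_0)>1$ and $\theta_0^{(2)}\ne0$. There are $\delta,c,C>0$, depending only on $\lambda$ and $\theta_0$, such that the following hold for every nonincreasing schedule with $\eta_0\le\delta$ and $\sup_kD_k\le\delta$.*

   *(a) If $t_k\ge C\log(1/\eta_0)$ and $\sum_{j<k}\eta_j^2\le c$, then $\mathcal E_k\le C\eta_k^2$.*

   *(b) If $\sum_{j<K}\eta_j^2\ge C$, then $\mathcal E_k\ge e^{c(t_k-t_K)}$ for all $k\ge K$.*

2. *Let $\bar\theta^{(2)}\ne0$. There are $\delta,c,C>0$, depending only on $\lambda$ and $\bar\theta$, with the following property. For every $\mu\in[0,1]$ and nonincreasing schedule with $\eta_0\le\delta$ and $\sup_kD_k\le\delta$, each initial point $\theta_0=a\bar\theta$ with $a\ge\eta_0^{-C}$ gives $\mathcal E_k\ge e^{ct_k}$ for all $k$.*

*In (1b) and (2), $\mathcal E_k\to\infty$.*

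*Proof.* See Appendix B. ∎

For a constant step $\eta\le\delta$, part (1) reads
$$\mathcal E_k\le C\eta^2\quad\text{for }C\eta^{-1}\log(1/\eta)\le k\le c\eta^{-2},\qquad\mathcal E_k\ge e^{c\eta(k-K)}\quad\text{for }k\ge K=\lceil C\eta^{-2}\rceil.$$
Reducing the step-size postpones the divergence but never prevents it. The initial point may be arbitrarily close to the ground-state circle. For $\eta_0\le\delta$, part (2) covers inverse-time schedules with $\mu=1$ and $\beta\le\delta\eta_0$, and constant steps with $1-\mu\le\delta\eta_0/2$.

Exponential growth in $t_k$ is the fastest possible.

**Proposition 3.1.** *If $g$ is $C_g$-Lipschitz and $\eta_0\le\lambda/C_g$, then (2.1) satisfies $\mathcal E_k\le\mathcal E_0e^{C_gt_k/\lambda}$ for every $\mu\in[0,1]$.*

*Proof.* See Appendix A. ∎

**Remark 3.1 (informal mechanism).** The kernel of $S$ is tangent to the circles, and it turns during the initial descent. This creates a tangential velocity. Each later step leaves its circle slightly, and the SR correction supplies an inward velocity. The following projection removes some tangential speed, but it also converts part of the inward velocity into tangential speed. With $h=1/\|\nabla u\|$, the average net gain is proportional to
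$$\gamma=\tfrac12\big(\langle h\rangle\langle1/h\rangle-1\big)-2\lambda\big(\langle h^2\rangle-\langle h\rangle^2\big)=\tfrac18-\tfrac9{25}\lambda.\tag{3.2}$$
The first term is positive by the Cauchy–Schwarz inequality because the circles are not concentric. The condition $\lambda<25/72$ says that $\gamma>0$.

**Remark 3.2.** Replacing $u(\theta)$ by $u(a\theta)$ is equivalent to replacing $\lambda$ by $\lambda/a^2$. A rescaled example therefore exists for every $\lambda$. Assumption 3.1(2) makes the energy bounded, so no blow-up example can satisfy it. Flattening $u$ outside a large disk restores that assumption and preserves the trajectory until the energy reaches any prescribed level.

## 4 Consequences for PRIME-SR

PRIME-SR [1, Section 4] chooses $\mu_k$ from the sampled SR matrix. Its rule has the form
$$1-\mu_k=(\text{overlap factor})\cdot\bigg(1-\Big(\frac{\text{effective spectral dimension}}{\text{rank}}\Big)^{1/4}\bigg).$$
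For a rank-one matrix, the effective spectral dimension is one, so $\mu_k=1$. The method also imposes the norm constraint
$$\theta_{k+1}=\theta_k+\min\{\eta_k,\sqrt M/\|v_k\|\}\,v_k,$$
where $M>0$ is fixed. Its convergence is left open in [1, Remark 4.1].

**Corollary 4.1.** *Fix $M>0$, and let $\lambda,\theta_0$ be as in Theorem 3.2(1). There are $\eta_*,c,C>0$ with the following property. Run PRIME-SR on (3.1) in exact arithmetic, with a constant step $\eta\le\eta_*$ and $N_s\ge2$ i.i.d. samples per iteration. With probability at least $1-C\eta^{-2}e^{-cN_s}$,*
$$\max_{k\le C\eta^{-2}}\mathcal E_k\ge\frac M{100\,\eta}.$$

*Proof.* See Appendix C. ∎

## 5 Conclusion and Discussion

Curved families of equivalent parameters can amplify momentum until SPRING leaves the ground state. In our example this needs neither sampling noise nor a small nonzero eigenvalue of the SR matrix. The continuous-time limit misses the effect, which for a constant step appears only after order $\eta^{-2}$ iterations. Theorem 3.1 identifies the damping needed for a general guarantee.

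We have not decided the equality case of Theorem 3.1 or computed the constants in Theorem 3.2. Corollary 4.1 uses a rank-one SR matrix, so it does not predict the behavior of PRIME-SR on the large systems tested in [1]. Whether the same mechanism operates in neural network wavefunctions remains open.

## Appendix A. Proofs of Theorem 3.1 and Proposition 3.1

### A.1 Upper bounds

Write $g_k=g(\theta_k)$ and $S_k=S(\theta_k)$. The descent lemma and (2.1) give
$$\Delta\mathcal E_k\le\eta_k\big(2\lambda\mu v_{k-1}^\top v_k-2\lambda\|v_k\|^2-2v_k^\top S_kv_k\big)+\tfrac12C_g\eta_k^2\|v_k\|^2.\tag{A.1}$$

*Proof of Theorem 3.1(1).* Let $F_k=\mathcal E_k+\lambda\mu\eta_k\|v_{k-1}\|^2\ge0$. Expanding $\|v_k-v_{k-1}\|^2$ in (A.1) yields
$$\Delta F_k\le-(\lambda D_k-\tfrac12C_g)\eta_k^2\|v_k\|^2-\lambda\mu\eta_k\|v_k-v_{k-1}\|^2-2\eta_kv_k^\top S_kv_k.$$
For large $k$ we have $\lambda D_k-C_g/2\ge cD_k$. Summing and using (2.2),
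$$\sum_k\eta_k\big[(1-\mu)\|v_k\|^2+\mu\|v_k-v_{k-1}\|^2+v_k^\top S_kv_k\big]<\infty.$$
The claim follows from
$$-\tfrac12g_k=\lambda(1-\mu)v_k+\lambda\mu(v_k-v_{k-1})+S_kv_k$$
and $\|S_kv_k\|^2\le\|S_k\|\,v_k^\top S_kv_k$. ∎

*Proof of Proposition 3.1.* Let $\hat F_0=\mathcal E_0$ and $\hat F_k=\mathcal E_k+\lambda\eta_{k-1}\|v_{k-1}\|^2$ for $k\ge1$. Since $2\mu v_{k-1}^\top v_k\le\|v_{k-1}\|^2+\|v_k\|^2$, (A.1) gives
$$\Delta\hat F_k\le\tfrac12C_g\eta_k^2\|v_k\|^2\le\frac{C_g\eta_k}{2\lambda}\hat F_{k+1}.$$
Now use $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$. ∎

### A.2 Proof of Theorem 3.1(2)

**Step 1: a margin.** Put $x_k=\eta_k/\eta_{k-1}$. By (2.2), $1-x_k=O(\eta_{k-1})$. Hence $x_k\to1$, whether or not $\eta_k\to0$, and $(1-\sqrt{x_k})^2=o(\eta_k)$. Therefore
$$\tilde D_k:=\frac{1-\mu\sqrt{x_k}}{\eta_k}=\frac{D_{k-1}}{2x_k}+\frac{\mu(1-\sqrt{x_k})^2}{2\eta_k}$$
has limit superior less than $C_g/(4\lambda)$. Choose $\sigma>0$ and $k_0\ge1$ such that
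$$\lambda(1+\sigma^2)\tilde D_k\le C_g/4-2\sigma\qquad(k\ge k_0).\tag{A.2}$$

**Step 2: a trajectory.** Write $\theta=(z,\zeta)\in\mathbb R^2\times\mathbb R$, and let $\varepsilon>0$ be small. Implied constants in this step do not depend on $k$ or $\varepsilon$.

For $k\ge k_0$, place $z_k$ counterclockwise on the unit circle, with $z_{k+1}-z_k=\varepsilon\sqrt{\eta_k}\,q_k$ and $\|q_k\|=1$. Set
$$v_k=\frac\varepsilon{\sqrt{\eta_k}}(q_k,\sigma)\quad(k\ge k_0),\qquad v_k=v_{k_0}-\varepsilon(z_{k_0},0)\quad(0\le k<k_0),\qquad v_{-1}=0.$$
Define all $\theta_k=(z_k,\zeta_k)$ by $\theta_{k_0}=(z_{k_0},0)$ and $\theta_{k+1}=\theta_k+\eta_kv_k$. The heights $\zeta_k$ increase strictly to infinity. Put
$$f_k=\lambda\mu v_{k-1}-\lambda v_k-\tfrac12C_g(z_k,0).$$

We claim that
$$\inf_kf_k^\top v_k>0,\qquad\sup_k\|f_k\|<\infty.\tag{A.3}$$
For $k\ge k_0$, the chord geometry gives $(z_k,0)^\top v_k=-\varepsilon^2/2$. There are three cases.

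- If $k>k_0$, then $\|q_k-q_{k-1}\|=O(\varepsilon\sqrt{\eta_k})$. By (A.2),
$$f_k^\top v_k=\varepsilon^2\big[C_g/4-\lambda(1+\sigma^2)\tilde D_k\big]+O(\varepsilon^4)\ge\sigma\varepsilon^2.$$
Also $v_k-\mu v_{k-1}=O(\varepsilon\sqrt{\eta_k}+\varepsilon^2)$, so $f_k$ is bounded.
- If $k=k_0$, then $v_{k-1}^\top v_k\ge\|v_k\|^2$. Since $(1-\mu)/\eta_k\le\tilde D_k$, the same lower bound holds.
- If $k<k_0$, then $v_k=O(\varepsilon)$ and $z_k=z_{k_0}+O(\varepsilon)$. Thus $f_k^\top v_k=C_g\varepsilon/2+O(\varepsilon^2)>0$.

Fix $\varepsilon$ so that (A.3) holds and $1/2<\|z_k\|<2$ for all $k$.

**Step 3: a wavefunction.** Choose a smooth nondecreasing $\Phi$ on $[0,\infty)$ that equals $r^2/2$ on $[0,2]$, is eventually constant, and satisfies $|\Phi''|\le1$. Identify $\mathbb R^2$ with $\mathbb C$. In (2.3), take $N=2$, $J=C_g/a^2$ and
$$m(\theta)=a\sqrt{2\Phi(|z|)}\,\frac z{|z|}\,e^{i\omega(\theta)},$$
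where $a>0$ and the smooth real function $\omega$ are still to be chosen. The map $m$ extends smoothly to $z=0$.

By (2.4), $L-E_{\rm GS}=C_g\Phi(|z|)$. Its gradient is $C_g$-Lipschitz and equals $C_g(z_k,0)$ at $\theta_k$. So the trajectory solves (2.1) exactly when $S(\theta_k)v_k=f_k$ for all $k$.

Let $\nu_k=(z_k/|z_k|,0)$, and let $\Omega=\omega+\arg z$ locally. Then
$$S(\theta_k)=\tfrac12a^2\big(\nu_k\nu_k^\top+|z_k|^2\,\nabla\Omega(\theta_k)\nabla\Omega(\theta_k)^\top\big).$$
The numbers $\nu_k^\top v_k$ are bounded. For small $a$, the vectors $\tilde f_k=f_k-\frac12a^2(\nu_k^\top v_k)\nu_k$ therefore also satisfy (A.3). It suffices to arrange
$$\nabla\Omega(\theta_k)=\frac{\sqrt2\,\tilde f_k}{a|z_k|\,(\tilde f_k^\top v_k)^{1/2}}.$$
This prescribes a bounded sequence of gradients $b_k=\nabla\omega(\theta_k)$.

Choose disjoint balls with centers $\theta_k$ and radii $\rho_k\le1$. They form a locally finite family. Let $\varphi$ be smooth, supported in the unit ball and equal to one near zero, and set
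$$\omega(\theta)=\sum_kb_k^\top(\theta-\theta_k)\,\varphi\big((\theta-\theta_k)/\rho_k\big).$$
This function has the required gradients, and $\nabla\omega$ is bounded. Hence $m$ and $\partial m$ are bounded, and the formulas of Section 2.3 give Assumption 3.1.

For $k\ge k_0$ we have $|z_k|=1$, so $\mathcal E_k=C_g/2$ and $\|g(\theta_k)\|=C_g$. Finally, $t_k\to\infty$ because $D_k$ is bounded. ∎

## Appendix B. Proof of Theorem 3.2

Put $\Lambda=2\lambda<25/36$. On (3.1), the update (2.1) is
$$(\lambda_kI+\nabla u_k\nabla u_k^\top)v_k=\lambda_k\mu v_{k-1}-u_k\nabla u_k\tag{B.1}$$
with $\lambda_k=\Lambda$. For use in Appendix C, we prove the theorem for **every** positive sequence with $|\lambda_k-\Lambda|\le\delta$.

Throughout, $\eta_0\le\delta$ and $D_k\le\delta$. For small $\delta$, (2.2) gives
$$1-\mu\le\delta\eta_k,\qquad|\Delta\log\eta_k|\le2\delta\eta_k,\qquad t_k\to\infty.\tag{B.2}$$
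In one-step formulas we omit the index $k$ and mark index $k+1$ by a prime.

### B.1 Reduced variables

Let
$$b=\tfrac35,\qquad n=(\cos\alpha,\sin\alpha),\qquad\tau=(-\sin\alpha,\cos\alpha),\qquad h=1+b\cos\alpha\in[\tfrac25,\tfrac85].$$
Every $\theta\ne0$ has the form $\theta=R\,(n+be_1)$, with $e_1=(1,0)$. Differentiation gives
$$\nabla R=\frac nh,\qquad\nabla\alpha=\frac1R\Big(\tau+\frac{b\sin\alpha}h\,n\Big),\qquad\nabla^2R=\frac Rh\,\nabla\alpha\nabla\alpha^\top.$$
By reflection symmetry we may assume $\alpha_0\in(-\pi,0)$.

Write $v=R(w\tau+ph\,n)$, and define
$$\xi=1-\frac1R,\qquad d=p+\xi,\qquad\ell=R^2w,\qquad r=\frac{R'-R}R,\qquad\omega=w+pb\sin\alpha.$$
Thus $w$ is the tangential speed relative to the radius, and $\ell$ is the angular momentum about the center of the current circle.

Where $R\ge1/2$, the tangential and normal components of (B.1) are
$$\tau_k^\top v_k=\mu\,\tau_k^\top v_{k-1},\qquad R_kd_k=\kappa_k(\mu\nabla u_k^\top v_{k-1}+u_k),\qquad\kappa_k=\frac{\lambda_kh_k^2}{1+\lambda_kh_k^2}.$$
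Since $\Lambda h^2<16/9$, we have $\kappa_k\le2/3$ for small $\delta$. Initially $w_0=0$ and $d_0=\kappa_0\xi_0$.

Now $\ell'=\mu(\theta'-bR'e_1)\wedge v$ and $\theta'\wedge v=\theta\wedge v$. This gives the exact identities
$$(1+r)^2w'=\mu\big[w-br(w\cos\alpha+ph\sin\alpha)\big],\qquad\Delta\xi=(1-\xi)\frac r{1+r}.\tag{B.3}$$
Suppose $R>1$ and $s=\eta(|w|+|p|)$ is smaller than an absolute constant. Then $R'\ge1/2$, and homogeneity and Taylor's theorem give
$$r=\eta p+\frac{\eta^2\omega^2}{2h}+O(s^3),\qquad\Delta\alpha=\eta\omega+O(s^2),\tag{B.4}$$
$$(1+r)d'=\kappa'\Big[\mu\Big(p+\frac{\eta\omega^2}h\Big)+\xi+r+O(s^3/\eta)\Big].\tag{B.5}$$
The implied constants are absolute.

### B.2 The initial descent

For $\xi_*\in(0,1]$, let $X(t)=(\xi,\alpha,w)$ solve
$$\dot\xi=-\xi(1-\xi),\qquad\dot\alpha=w-b\xi\sin\alpha,\qquad\dot w=\xi(2+b\cos\alpha)w-b\xi^2h\sin\alpha,\tag{B.6}$$
with $X(0)=(\xi_*,\alpha_0,0)$. The solution exists for all $t\ge0$.

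**Lemma B.1.** *If $\xi_*<1$, then $\xi(t)\downarrow0$ and $w(t)\to w_\infty\in(0,\infty)$. If $\xi_*=1$, then $\xi\equiv1$ and $w(t)\to\infty$.*

*Proof.* Put $\rho=1-\xi_*+\xi_*e^{-t}$. Then $\xi=\xi_*e^{-t}/\rho$ and $\dot\rho=-\xi\rho$. Direct differentiation shows that $j=\rho^2\dot\alpha$ satisfies
$$\dot j=b\rho^2\xi\sin\alpha.$$
While $\alpha\in(-\pi,0)$, (B.6) shows that $w$ is positive and increasing for $t>0$, and that $\dot\alpha\ge w$. So $\alpha$ reaches zero at a finite time $t_*$, with $j(t_*)>0$.

The function $V=j^2/2-b\rho^4\xi(1-\cos\alpha)$ satisfies
$$\dot V=-b(1-\cos\alpha)\frac d{dt}(\rho^4\xi)\ge0.$$
Hence $j^2\ge2V(t_*)=j(t_*)^2$ for $t\ge t_*$, and $j\ge j(t_*)$ by continuity. Since $|\dot j|\le e^{-t}$, the function $j$ has a finite positive limit. Both claims follow from $w=j/\rho^2+b\xi\sin\alpha$. ∎

**Lemma B.2.** *Fix $T>0$, and let $k_0$ be the first index with $t_{k_0}\ge T$. If $|\xi_0-\xi_*|\le\delta$ and $\delta$ is small enough, then for $k\le k_0$,*
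$$(\xi_k,\alpha_k,w_k)=X(t_k)+O(\delta),\qquad|d_k|\le(2/3)^k+O(\delta),\qquad\|v_k\|=O(R_k),\qquad R_k\ge cR_0.$$
*In particular, $d_{k_0}=O(\delta)$. The constants depend only on $T,\xi_*,\alpha_0$.*

*Proof.* Let $X_k=(\xi_k,\alpha_k,w_k)$, and let $\mathcal V$ be the vector field in (B.6). Suppose that $|d_k|\le2$ and $\|X_k-X(t_k)\|\le\xi(T+1)/2$. Then $R_k>1$ and $s=O(\eta_k)$. Substituting $p=d-\xi$ in (B.3)–(B.5) and using (B.2) gives
$$X_{k+1}=X_k+\eta_k\mathcal V(X_k)+O\big(\eta_k(|d_k|+\delta)\big),\qquad|d_{k+1}|\le\tfrac23|d_k|+O(\delta).$$
As $|d_0|\le1$, the second inequality gives the bound on $d_k$. The errors in the first recursion then sum to $O(\delta)$, and the discrete Gronwall inequality gives the bound on $X_k$. For small $\delta$, these bounds preserve the supposition up to $k_0$.

The bounds on $v_k$ and $R_k$ follow because $w,p=O(1)$ and $r=O(\eta)$. Finally, $k_0\ge T/\delta$ gives $(2/3)^{k_0}=O(\delta)$. ∎

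### B.3 An invariant region

Let $\varepsilon>0$ be small and assume $\delta\le\varepsilon^5$. In Sections B.3 and B.4, all implied constants are absolute. Put
$$\phi=\eta w,\qquad y=\eta w^2,\qquad z=\xi+y,\qquad G=\frac1{2h}+\Lambda h\in[\tfrac5{16},2],\qquad Q=Gy-\xi.$$
Call an iterate *gliding* if
$$0<\xi\le\varepsilon^2w,\qquad y\le6,\qquad|d-\Lambda hy|\le\varepsilon z.\tag{B.7}$$
For such an iterate, $R>1$, $z\le7$ and $\phi=\sqrt{\eta y}\le\sqrt{6\delta}\le\varepsilon^2/5$. Since $y=\phi w$, we have $z\le2\varepsilon^2w$. Consequently
$$p=O(z)=O(\varepsilon^2w),\qquad\omega=w+O(z),\qquad s=O(\phi).$$
Equations (B.3) and (B.4), together with $\phi^2=\eta y$, now give
$$\begin{aligned}
\Delta\log R&=\eta\,(Q+O(\varepsilon z)),&\Delta\xi&=(1-\xi)\,\eta\,(Q+O(\varepsilon z)),\\
\Delta\log\ell&=\log\mu-\eta Q\,b\cos\alpha+O(\varepsilon\eta z),&\Delta\alpha&=\phi+O(\eta z),\\
\Delta\log w&=\log\mu-\eta Q\,(2+b\cos\alpha)+O(\varepsilon\eta z).&&
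\end{aligned}\tag{B.8}$$
In particular $w'>0$, $y'=y(1+O(\eta))$ and $z'=z(1+O(\eta))$.

**Lemma B.3.** *Let $\varepsilon$ be smaller than an absolute constant. If iterate $k_0$ is gliding, then so is every later iterate, and*
$$\xi_k/y_k\le\max\big\{5,\ e^{-(t_k-t_{k_0})/4}\,\xi_{k_0}/y_{k_0}\big\}.\tag{B.9}$$

*Proof.* Suppose that the current iterate is gliding. By (B.8), $\Delta\xi\ge-2\eta\xi$, so $\xi'>0$.

If $y\le5$, then $y'\le6$. If $y\ge5$, then $Q\ge y/10$ and $z\le2y$. In that case $w$ decreases, so $y'\le y$.

Next suppose $\xi\le4y$. Then $\xi'\le4y+O(\eta y)\le5y'=5\phi'w'\le\varepsilon^2w'$.

If instead $\xi\ge4y$, then $Q\le-\xi/2$ and $z\le2\xi$. Thus
$$\Delta\log\xi\le-(1-\xi)\eta/3,\qquad\Delta\log w\ge\log\mu+\eta\xi/3.$$
By (B.2), both $\Delta\log(\xi/w)$ and $\Delta\log(\xi/y)$ are at most $-\eta/4$. These two cases preserve the first condition in (B.7), and they prove (B.9) by induction.

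For the last condition, let $\bar\kappa=\Lambda h^2/(1+\Lambda h^2)\le2/3$. Equation (B.5) gives
$$d'=\bar\kappa(d+y/h)+O(\varepsilon^2z).$$
We have $\bar\kappa(\Lambda hy+y/h)=\Lambda hy$ and $h'y'=hy+O(\varepsilon^2y)$. Therefore
$$|d'-\Lambda h'y'|\le\tfrac23\varepsilon z+O(\varepsilon^2z)\le\varepsilon z'.\qquad∎$$

### B.4 Growth of the angular momentum

The leading term of $\Delta\log\ell$ oscillates. Two correctors reveal its drift.

**Lemma B.4.** *Let $\varepsilon\le w_*\le1$, and let $\gamma$ be given by (3.2). There is a quantity $W$ that equals $\log\ell+O(\varepsilon)$ at gliding iterates and, at those with $w\ge w_*$, satisfies*
$$\Delta W=\gamma\,\frac{w^2}{1+w^2}\,\eta y+O(\varepsilon\eta z+1-\mu).$$

*Proof.* Define
$$\chi(\alpha,w)=b\,\frac{\cos\alpha-w\sin\alpha}{1+w^2},\qquad\text{so that}\qquad\chi-b\cos\alpha=w\,\partial_\alpha\chi.$$
The function $\chi$ and its derivatives of order at most two in $(\alpha,\log w)$ are $O(1/(1+w))$. By (B.8) and $\phi^2=\eta y$,
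$$\Delta\chi=\phi\,\partial_\alpha\chi+O\Big(\frac{\eta z+1-\mu}{1+w}\Big).$$
Use $\Delta(\xi\chi)=\chi'\Delta\xi+\xi\Delta\chi$ and $\xi/(1+w)\le\varepsilon^2$ to obtain
$$\Delta(\xi\chi)=\eta Q\chi+\eta\xi w\,\partial_\alpha\chi+O(\varepsilon\eta z+1-\mu).$$
Adding the formula for $\Delta\log\ell$ and using $Q+\xi=Gy$ gives
$$\Delta(\log\ell+\xi\chi)=\eta y\,P+O(\varepsilon\eta z+1-\mu),\qquad P=Gw\,\partial_\alpha\chi=-bG\,\frac{w\sin\alpha+w^2\cos\alpha}{1+w^2}.$$
The function $G$ is even in $\alpha$, and $\langle1/h\rangle=(1-b^2)^{-1/2}=5/4$. At fixed $w$, therefore,
$$\langle P\rangle=\frac{w^2}{1+w^2}\,\langle G(1-h)\rangle=\frac{w^2}{1+w^2}\Big(\frac18-\frac{\Lambda b^2}2\Big)=\gamma\,\frac{w^2}{1+w^2}.$$

Let $\zeta(\alpha,w)=\int_0^\alpha(\langle P\rangle-P)\,d\tilde\alpha$. It is periodic in $\alpha$, and it is bounded together with its derivatives of order at most two in $(\alpha,\log w)$. By (B.2) and (B.8), both $\Delta\log w$ and $\Delta\log\phi$ are $O(\eta z+\delta\eta)$. Hence
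$$\Delta(\phi\zeta)=\phi^2(\langle P\rangle-P)+O(\phi\eta z+\phi\delta\eta).$$
The error is $O(\varepsilon\eta z)$, because $\phi\le\varepsilon^2$ and $\phi\delta\eta=\delta\eta y/w\le\varepsilon\eta y$. Take $W=\log\ell+\xi\chi+\phi\zeta$. ∎

Suppose that iterate $k_0$ is gliding, and set
$$A_k=\sum_{k_0\le i<k}\eta_iy_i,\qquad B_k=\sum_{k_0\le i<k}\eta_i\xi_i.$$
If $w_i\ge w_*$ for $k_0\le i<k$, summing Lemma B.4 gives
$$\tfrac12\gamma w_*^2A_k-\mathcal R_k\le\log\frac{\ell_k}{\ell_{k_0}}\le\tfrac18A_k+\mathcal R_k,\tag{B.10}$$
where $\mathcal R_k=O\big(\varepsilon(1+A_k+B_k)+(1-\mu)(k-k_0)\big)$.

Also, (B.8) gives $\Delta\log R\le\eta(3y-\xi/2)$. Since $R_k>1$,
$$B_k\le6A_k+2\log R_{k_0}.\tag{B.11}$$

### B.5 Proof of part (1)

Take $\xi_*=\xi_0$, and let $w_\infty$ be given by Lemma B.1. Put
$$w_*=\min\{1,w_\infty/24\},\qquad c_1=\gamma w_*^2/4.$$
We choose $\varepsilon$, then $T$, then $\delta$. The constants $c,C$ below do not depend on $\delta$ or the schedule.

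Choose $\varepsilon\le w_*$ so small that Lemmas B.3 and B.4 apply and $\mathcal R_k\le c_1(1+A_k)$ whenever $\mu=1$ and $R_{k_0}\le2$. This is possible by (B.11). Next choose $T$ large and $\delta$ small. By Lemmas B.1 and B.2,
$$w_\infty/2\le w_{k_0}\le2w_\infty,\qquad\tfrac12\xi(T+1)\le\xi_{k_0}\le\tfrac12\min\{1,\varepsilon^2w_\infty\},\qquad y_{k_0},d_{k_0}=O(\delta).$$
So iterate $k_0$ is gliding, $R_{k_0}\le2$, and $w_\infty/2\le\ell_{k_0}\le8w_\infty$.

We claim that, for all $k\ge k_0$,
$$w_k\ge w_*,\qquad c_1A_k-1\le\log(\ell_k/\ell_{k_0})\le A_k+1.\tag{B.12}$$
If the first inequality holds before $k$, the second holds at $k$ by (B.10). If $R_k\le2$, it gives $w_k\ge w_\infty/(8e)\ge w_*$. If $R_k\ge2$, then $\xi_k\ge1/2$, and (B.7) gives $w_k\ge1$. This proves the claim by induction.

By (B.2), $y_{k_0}\ge c\eta_0$. Thus (B.9) provides an index $k_1\ge k_0$ with
$$t_{k_1}\le C\log(1/\eta_0),\qquad\xi_k\le5y_k\quad(k\ge k_1).\tag{B.13}$$

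*Proof of (a).* We have $\Delta A_k=\eta_k^2w_k^2\le\eta_k^2\ell_k^2\le C\eta_k^2e^{2A_k}$. By induction, $A_k\le1$ as long as $\sum_{j<k}\eta_j^2\le c$. For such $k\ge k_1$,
$$\xi_k\le5\eta_k\ell_k^2\le C\eta_k\le1/2.$$
Therefore $u_k=\xi_k/(1-\xi_k)\le C\eta_k$, which proves (a).

*Proof of (b).* Let $k\ge k_1$ and $Z_k=e^{-2c_1A_k}\le1$. If $R_k\ge2$, then $y_k\ge1/10$ by (B.13). If $R_k\le2$, then $y_k\ge\eta_k\ell_k^2/16\ge c\eta_k/Z_k$ by (B.12). Since $Z_{k+1}=Z_ke^{-2c_1\eta_ky_k}$, there is $c_2>0$ such that
$$Z_{k+1}\le Z_k-c_2\eta_k\min\{Z_k,\eta_k\}.\tag{B.14}$$

Decrease $\delta$ so that $\delta\le c_2/4$ and $\sum_{j<k_1}\eta_j^2\le\eta_0t_{k_1}\le1$. Suppose that $\sum_{j<K}\eta_j^2\ge1/c_2+3$.

While $Z_k>\eta_k$, (B.14) decreases $Z_k$ by at least $c_2\eta_k^2$. Hence there is a first $k_2\ge k_1$ with $Z_{k_2}\le\eta_{k_2}$, and it satisfies $\sum_{j<k_2}\eta_j^2\le1/c_2+1$. It follows that $t_K-t_{k_2}\ge2/\delta$.

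From $k_2$ onward, (B.2) and (B.14) give, by induction,
$$Z_k/\eta_k\le e^{-c_2(t_k-t_{k_2})/2}.$$
Since $y_k\le6$,
$$R_k^4=\frac{\eta_k\ell_k^2}{y_k}\ge\frac{c\,\eta_k}{Z_k}\ge c\,e^{c_2/\delta}\,e^{c_2(t_k-t_K)/2}\qquad(k\ge K).$$
For small $\delta$, the prefactor is at least $3^4$. Then $\mathcal E_k=(R_k-1)^2/2\ge e^{c_2(t_k-t_K)/4}$. ∎

### B.6 Proof of part (2)

Take $\xi_*=w_*=1$, and choose $\varepsilon$ small in terms of $\gamma$. By Lemma B.1, choose $T$ so that $w(t)\ge2\varepsilon^{-2}$ for $t\ge T$.

If the exponent $C$ in the theorem is large enough, then $R_0\ge1/\delta$, so $|\xi_0-1|\le\delta$. For small $\delta$, Lemma B.2 shows that iterate $k_0$ is gliding and $\ell_{k_0}\ge cR_0^2$. As before, (B.13) holds.

Suppose that $R_i\ge2$ for $k_0\le i<k$. For these indices, $w_i\ge1$ by (B.7), and $y_i\ge1/10$ when $i\ge k_1$. Thus
$$A_k\ge(t_k-t_{k_1})/10,\qquad B_k\le t_k,\qquad(1-\mu)(k-k_0)\le\delta t_k.$$
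By (B.10) and the choice of $\varepsilon$,
$$\log\frac{\ell_k}{\ell_{k_0}}\ge\frac\gamma4A_k-O(\varepsilon)(1+t_k)\ge\frac\gamma{80}t_k-C\log(1/\eta_0).$$
Using $\eta_k\ge\eta_0e^{-2\delta t_k}$ and $\delta\le\gamma/160$, we obtain
$$R_k^4\ge\frac{\eta_k\ell_k^2}6\ge\eta_0^{C'}R_0^4\,e^{\gamma t_k/80}$$
for a constant $C'$.

If the exponent in the theorem is large enough, this gives $R_k\ge3e^{\gamma t_k/320}$ and closes the induction. The same bound holds for $k\le k_0$, where $R_k\ge cR_0$. Hence $\mathcal E_k\ge e^{\gamma t_k/160}$ for all $k$. ∎

## Appendix C. Proof of Corollary 4.1

Write the samples as $X_{k,i}=u(\theta_k)+Y_{k,i}$, where the $Y_{k,i}$ are i.i.d. $\mathcal N(0,1/2)$. Let $\sigma_k^2$ be the sample variance of the $k$th batch. Both $E_{\rm loc}$ and $\nabla_\theta\log\psi_\theta$ are affine in $x$, so the sampled matrix and gradient are
$$\hat S_k=\sigma_k^2\nabla u_k\nabla u_k^\top,\qquad\hat g_k=2\sigma_k^2u_k\nabla u_k.$$
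While $R_k>1$, the matrix $\hat S_k$ almost surely has rank one. PRIME-SR therefore selects $\mu_k=1$, and its direction is (B.1) with $\lambda_k=\lambda/\sigma_k^2$.

Let $\delta$ be the constant from Section B.5. Since $2(N_s-1)\sigma_k^2$ has the $\chi^2_{N_s-1}$ distribution,
$$\mathbb P(|\lambda_k-2\lambda|>\delta)\le2e^{-cN_s}.$$
By a union bound, with the stated probability $|\lambda_k-2\lambda|\le\delta$ for all $k\le C\eta^{-2}$.

On this event, replace the later values of $\lambda_k$ by $2\lambda$, and consider (B.1) without the norm constraint. Appendix B shows that $R_k>1$ throughout. It also shows that $R_k$ exceeds $R_*=\frac15\sqrt{M/\eta}$ within
$$O\big(\eta^{-2}+\eta^{-1}\log(1/\eta)\big)=O(\eta^{-2})$$
iterations. Choose $C$ large enough to cover this time.

During the initial descent, Lemma B.2 gives $\eta\|v_k\|=O(\eta R_k)$. At gliding iterates, $\eta\|v_k\|\le2\phi_kR_k\le2\sqrt{6\eta}\,R_k$. So for small $\eta$ we always have
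$$\eta\|v_k\|\le5\sqrt\eta\,R_k.$$
The norm constraint is therefore inactive while $R_k\le R_*$. The constrained and unconstrained runs agree up to and including the first index with $R_k>R_*$. For $\eta$ small enough that $R_*\ge4$, that iterate satisfies
$$\mathcal E_k=\frac{(R_k-1)^2}2\ge\frac{R_*^2}4=\frac M{100\,\eta}.\qquad∎$$
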